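# Order-Optimal Frugal Mechanisms for Crowd Sensing under Many Submodular Service Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A crowd sensing platform must usually deliver many services at once, for example one per district, using users who contribute to several of them. We study truthful mechanisms that bring each of $m$ monotone submodular services to a level $R$, when a user adds at most one unit to each of at most $\Delta$ services. The payment is compared with the minimum cost $\mathrm{OPT}_L$ of bringing every service to a higher level $L$, assumed attainable.

We give a universally truthful mechanism that runs in polynomial time with value queries, always meets every requirement, and pays at most $\mathrm{OPT}_L$ in expectation for $L=O(R+\log\Delta)$. This order is optimal, and it is independent of the numbers of users and services. For integer-valued services we determine the optimal overpayment at every integer level $L=R+d$ with $d\ge1$. It is $\Theta\big((L/d)\Delta^{1/d}-1\big)$, and a deterministic exponential-time mechanism attains it. When users arrive online in random order and success is required with probability $3/4$, the level needed rises to $\Theta(R+\log m)$, even for $\Delta=1$.

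## 1 Introduction

A platform that has promised a service wants to deliver it while paying its users as little as possible. Users keep their costs private, so no truthful mechanism can compete with the cheapest feasible team. Following Singer and Mittal [2], Sun [1] compares the payment with the minimum cost of a $\gamma$ times larger service, and calls $\gamma$ the frugality ratio. That paper treats one monotone submodular service.

One aggregate number rarely describes a sensing campaign. A noise map needs enough readings in every district, and a surplus in one district does not help another. The platform therefore faces many service constraints, which interact because one user may serve several districts.

The obvious mechanisms handle this badly. Take $\Delta$ locations that each need one reading. Give each location a private user of negligible cost, and add $L-1$ users of cost 1 who sense every location. Covering everything $L$ times costs about $L-1$. VCG pays about $\Delta$, and so does a separate Vickrey auction for each location. Both need $\gamma=\Omega(\Delta)$.

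Learning prices from a random sample also fails. When there are very many services, the sample almost surely misrepresents some of them, and the resulting error in price is unbounded.

We show that the right frugality ratio is logarithmic in $\Delta$, for arbitrary monotone submodular services and in polynomial time. Let each user add at most one unit to each of at most $\Delta$ services. For integers $L>R\ge1$, put
$$d=L-R,\qquad B(\Delta,R,L)=\frac Ld\,\Delta^{1/d}-1 .$$
Our contributions are as follows.

- **Polynomial time (Theorem 1).** One universally truthful mechanism always meets all requirements. For every attainable $L$ above a constant times $R+\log\Delta$, it pays $O\big((R+\log\Delta)/L\big)\cdot\mathrm{OPT}_L$ in expectation.
- **Every level (Theorem 2).** For integer-valued services, a deterministic exponential-time mechanism pays $O(B)\cdot\mathrm{OPT}_L$ for any given $L>R$. For real-valued services the same holds with $R+1$ in place of $R$, provided $L\ge R+2$.
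- **Optimality (Theorem 4).** Every randomized truthful mechanism that always meets the requirements pays $\Omega(B)\cdot\mathrm{OPT}_L$ on some instance. The optimal offline frugality ratio is thus $\Theta(1+(\log\Delta)/R)$.
- **Online arrivals (Theorems 3 and 5).** In the secretary model, with success probability $3/4$, the optimal frugality ratio is $\Theta(1+(\log m)/R)$. The lower bound holds for $\Delta=1$ and without incentive constraints.

The main difficulty is in Theorem 1. Correcting a bad sample requires looking at the bids outside it, and then a user can influence its own price. A small change to a greedy process may alter all its later decisions, so this influence is hard to bound.

Our mechanism audits the sample with a statistic that is *additive* in the unsampled users, which makes their total influence small. It also measures marginal values on top of a second, independent sample that it does not need to buy. This bounds what an influential user can gain.

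Section 2 reviews earlier work and Section 3 gives the model. Sections 4 and 5 present the offline and online mechanisms. Section 6 proves the lower bounds, and Section 7 concludes.

## 2 Background and Related Work

**Service constraints and budgets.** The benchmark of a larger service appears in [2, 3] for counting tasks and in [1] for one submodular function. Sun states online ratios of 8 in the i.i.d. model and 24 in the secretary model, when each user's value is small. We use the benchmark of these papers but none of their results. The dual problem, with one submodular objective and a budget, begins with Singer [4]. See [5] for large markets, [6] for recent online results, and [7] for value minus cost.

**Hiring a team.** Frugality for set systems is usually measured against a second-best solution or a first-price equilibrium [8, 9]. For vertex cover, Elkind, Goldberg and Goldberg [10] obtain ratio $2\Delta$. Chen et al. [11] and Kempe et al. [12] improve this to the top eigenvalue of the graph. Vertex cover is an instance of our case $R=1$, $L=2$, where $B=2\Delta-1$, although the benchmarks differ. Minooei and Swamy [13] study multidimensional covering mechanisms. We know of no earlier payment bound for many submodular constraints against a larger service.

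**Known costs.** The factor $1+(\log\Delta)/R$ is familiar from sparse covering integer programs [14]. Algorithms for several submodular covering constraints appear in [15, 16]. These works do not consider payments.

**Borrowed ideas.** Setting prices from a sample is standard; see [17]. Our list of unsampled users follows the sampling lemma of Karger, Klein and Tarjan [18], and the audit resembles propose-test-release [19]. Exponential weights for random-order constraints appear in [20].

The deterministic mechanism starts with the pruning step of [9, 11]. Its objective resembles min-sum set cover [21], and its weights are chosen by a recursion, as in covering games [22]. Lemma 2 is the usual rounding with alteration.

## 3 System Model and Problem Formulation

### 3.1 System Model

There is a set $\mathcal U$ of $n$ users, and there are $m$ services. Service $j$ has a monotone submodular value function $V_j$ with $V_j(\emptyset)=0$ and $V_j(\{i\})\le1$ for all $i$. The functions are public and are accessed by value queries.

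Write $V_j(i\mid S)=V_j(S+i)-V_j(S)$. Let $\mathcal U_j=\{i:V_j(\{i\})>0\}$ and $\Gamma_i=\{j:i\in\mathcal U_j\}$. We assume $|\Gamma_i|\le\Delta$ for every user.

The platform needs a set $S$ with $V_j(S)\ge R$ for all $j$, where $R\ge1$ is an integer. A service with a larger requirement can be scaled down to this form. No large-market assumption is made, so one user may supply an entire requirement.

User $i$ has a private cost $c_i>0$ and submits a bid $b_i>0$. Its utility is its payment minus $c_i$ if hired, and zero otherwise. We write $c(S)=\sum_{i\in S}c_i$.

### 3.2 Problem Formulation

The benchmark is
$$\mathrm{OPT}_L=\min\{c(O):V_j(O)\ge L\text{ for all }j\}.$$
Whenever it is used, we assume $V_j(\mathcal U)\ge L$ for all $j$.

A mechanism is *service feasible* if it always meets every requirement. It has *overpayment* $\beta$ at level $L$ if its expected payment is at most $\beta\,\mathrm{OPT}_L$ on every instance. It has *frugality ratio* $L/R$, for an integer $L>R$, if this holds with $\beta=1$.

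A randomized mechanism is *universally truthful* if truthful bidding is dominant for every outcome of its coins. A monotone selection rule that pays threshold bids is truthful and individually rational [23]. Running times count value queries and arithmetic operations on reals, including exponentials.

### 3.3 Two Auxiliary Lemmas

We often use the following consequences of the model:
$$\sum_{i\in T}V_j(i\mid S)\ge V_j(T)-V_j(S),\qquad \sum_{i\in S}V_j(i\mid S-i)\le V_j(S),\qquad \sum_jc(O\cap\mathcal U_j)\le\Delta\,c(O).$$

Call a random set $X$ a *$p$-sample* if $\Pr[X\cap I=\emptyset]\le(1-p)^{|I|}$ for every set $I$. One example is independent sampling at rate $p$. Another is the set of users in $pn$ fixed positions of a random permutation. The next two lemmas are proved in the Appendix.

**Lemma 1.** If $X$ is a $p$-sample and $T$ is fixed, then $\mathbb E\,e^{-V_j(T\cap X)}\le e^{-pV_j(T)/2}$. Keeping each member of $X$ independently with probability $p'$ gives a $pp'$-sample.

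**Lemma 2.** If $\max\{1,\ln\Delta\}\le L'\le L$, then $\mathrm{OPT}_{L'}\le24(L'/L)\,\mathrm{OPT}_L$.

## 4 Offline Mechanisms under the Service Constraints

### 4.1 A Polynomial-Time Mechanism

Put
$$H=2R+2\ln\Delta+4,\qquad L_0=1100H,$$
and assume $V_j(\mathcal U)\ge L_0$ for all $j$. Add dummy users of no value so that 4 divides $n$.

The first subroutine runs the greedy algorithm on a sample $X$. It also records the unsampled users that the greedy algorithm would have taken.

> **Algorithm 1: Scan$(j,X,\ell)$**
>
> 1. Set $W=\emptyset$ and $z_i=0$ for all $i$.
> 2. While $V_j(W)<\ell$ and some unexamined user has positive marginal value, examine the one with the least ratio $b_i/V_j(i\mid W)$, breaking ties by index. If $i\in X$, add it to $W$. Otherwise set $z_i=V_j(i\mid W)$.
> 3. If $V_j(W)\ge\ell$, let $s$ be the last ratio. Otherwise let $s=\infty$.
> 4. Return $W$, $s$, the numbers $z_i$, and $Z=\sum_iz_i$.

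**Lemma 3.** Scan has the following properties.

(a) $V_j(W)<\ell+1$. If $s<\infty$, then $b(W)\le sV_j(W)$, and $b_i\le sz_i$ whenever $z_i>0$.

(b) $V_j(i\mid W)\le z_i+b_i/s$ for every $i$. Hence $V_j(T)\le V_j(W)+Z+b(T\cap\mathcal U_j)/s$ for every $T$.

(c) $W$ and $s$ depend only on the bids of $X$. For $i\notin X$, the number $z_i$ depends only on those bids and $b_i$, and it is nonincreasing in $b_i$.

(d) If $X$ contains each user independently with probability $1/2$, then $\mathbb EZ\le\ell+1$ and $\Pr[Z\ge z]\le e^{\ell+1-z/3}$.

*Proof.* Marginal values are at most 1, and by submodularity the examined ratios are nondecreasing. This gives (a).

An examined user has marginal value at most $z_i$ with respect to the final $W$. An unexamined user has ratio at least $s$, or marginal value zero. This gives (b).

Examining a user outside $X$ does not change $W$. Such a user is examined at the first stage at which it has positive marginal value and precedes all remaining users of $X$. A higher bid can only postpone that stage, which gives (c).

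For (d), reveal membership in $X$ when a user is examined. Its marginal value $\eta\in[0,1]$ is added to $V_j(W)$ or to $Z$ with equal probability. Thus $\mathbb EZ=\mathbb EV_j(W)$. Also $(e^{\eta/3}+e^{-\eta})/2\le1$, so $e^{Z/3-V_j(W)}$ is a supermartingale. Markov's inequality finishes the proof. ∎

The selection algorithm takes bids in the grid $G=\{2^k:k\in\mathbb Z\}$. It is not itself monotone.

> **Algorithm 2: Select**
>
> *Coins.* Draw the following independently: sets $A$ and $A'$, each containing every user independently with probability $1/2$; a uniform permutation of $\mathcal U$; and uniform thresholds $\tau_j\in[13H,13H+1]$. Users outside $A\cup A'$ are *candidates*.
>
> *Phase 1: sampling and audit.* For each $j$, let Scan$(j,A,H)$ return $W_j,s_j,z_{ij},Z_j$. Let Scan$(j,A',30H)$ return $W'_j,s'_j,z'_{ij},Z'_j$. Service $j$ is *active* if $Z_j\le\tau_j$. Define $f_j(S)=V_j(S\cup W'_j)-V_j(W'_j)$.
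>
> *Phase 2: joint offers.* Start with $S=\emptyset$. For $t=1,\dots,n/2$, let $i$ be the user in position $t$. If $i$ is a candidate, add it to $S$ when $b_i\le P_t(i)$, where
> $$P_t(i)=\omega_t\sum_{j\text{ active}}s_j\big(e^{-f_j(S)}-e^{-f_j(S+i)}\big),\qquad \omega_t=\frac{e^{4Ht/n}}{\Delta}.$$
>
> *Phase 3: repair.* A *pass for $j$ at rate $\theta$* starts with $T=\emptyset$ and goes through $\mathcal U_j$ in index order. It adds $i$ if $b_i\le\theta V_j(i\mid T)$, and it stops with success once $V_j(T)\ge R$. Let $M_j$ be the set found at the least successful rate in $G$. Return $S$ together with $M_j$ for every $j$ with $V_j(S)<R$.

Covering constraints allow us to enforce monotonicity by hiring additional users.

> **Algorithm 3: SAM (sample-and-audit mechanism)**
>
> 1. Round all bids up to $G$, obtaining $\hat b$. Draw the coins of Select once.
> 2. Let $p_i$ be the largest $b\in G$ such that Select returns $i$ on the profile $(b,\hat b_{-i})$. Let $p_i=0$ if there is none.
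> 3. Hire $i$ and pay $p_i$ if $b_i\le p_i$.

Lemma 9 shows that $p_i$ is finite.

**Lemma 4.** SAM is universally truthful, individually rational and service feasible.

*Proof.* With the coins fixed, $p_i$ does not depend on $b_i$. The hired set contains the output of Select on $\hat b$, which is feasible by Phase 3. ∎

For the rest of this subsection, $c$ denotes the rounded cost vector and $O$ attains $\mathrm{OPT}_{L_0}$ for it. Put
$$C_j=c(O\cap\mathcal U_j),\qquad \bar s_j=\frac{C_j}{1000H},\qquad\text{so that}\qquad \sum_j\bar s_j\le\frac{\Delta c(O)}{1000H}.$$
All quantities refer to the profile $c$ unless stated otherwise. A *deviation* of user $i$ is a profile $(b,c_{-i})$ with $b\in G$ and $b\ge c_i$. The payment to a hired user is the largest deviation bid at which Select returns that user.

Since $H\ge6$, Lemma 3 gives, at every profile,
$$\Pr[Z_j>13H]\le e^{-3H},\qquad V_j(W'_j)\le31H,\qquad \mathbb EZ'_j\le31H. \tag{1}$$
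Call $j$ *sound* if $Z_j\le13H+2$. Every active service is sound.

**Lemma 5.** If $j$ is sound, then $s_j\le\bar s_j$. Moreover, every user $i$ satisfies
$$s_jV_j(i\mid W'_j)\le2c_i+\bar s_jz'_{ij}.$$

*Proof.* By Lemma 3(b), $V_j(T)\le15H+c(T\cap\mathcal U_j)/s_j$ for all $T$. Taking $T=O$ gives $s_j\le\bar s_j$.

If $s'_j$ is finite, take $T=W'_j$. This set has value at least $30H$ and cost at most $s'_jV_j(W'_j)$, so $s'_j\ge s_j/2$. The same inequality is trivial if $s'_j=\infty$. Now apply Lemma 3(b) to the second scan. ∎

For $\eta\in[0,1]$ we have $\eta/2\le1-e^{-\eta}\le\eta$. The prices therefore satisfy
$$\frac{\omega_t}2\sum_{j\text{ active}}s_je^{-f_j(S)}V_j(i\mid S\cup W'_j)\ \le\ P_t(i)\ \le\ \frac{e^{2H}}{\Delta}\sum_{j\text{ active}}s_jV_j(i\mid W'_j). \tag{2}$$

We first bound the prices accepted when nobody deviates.

**Lemma 6.** The sum $\Pi$ of the prices accepted in Phase 2 satisfies $\mathbb E\Pi\le0.51\,c(O)$.

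*Proof.* Let $S_t$ be the selected set before step $t$. Put
$$y_{jt}=\omega_ts_je^{-f_j(S_t)},\qquad Y_t=\sum_{j\text{ active}}y_{jt}.$$
The price accepted at step $t$, taken as zero if there is none, equals $Y_t-e^{-4H/n}Y_{t+1}$. Summing over $t$ and using $e^{-4H/n}Y_1\le\sum_j\bar s_j/\Delta$ gives
$$\Pi\le\frac{c(O)}{1000H}+\frac{4H}n\sum_{t\le n/2}Y_t. \tag{3}$$

Condition on $A$, $A'$, the thresholds and the first $t-1$ positions. Let $O_t$ be the set of candidates in $O$ that have not yet appeared. Each of them is next with probability at least $1/n$. The expected accepted price is therefore at least
$$\frac1n\Big(\sum_{i\in O_t}P_t(i)-c(O)\Big).$$
By (2),
$$\sum_{i\in O_t}P_t(i)\ge\frac12\sum_{j\text{ active}}y_{jt}\big(V_j(O_t)-V_j(S_t\cup W'_j)\big)^+ .$$

Let $O^*\subseteq O_t$ consist of the candidates of $O$ in the last $n/2$ positions. If the difference in the last display is below $16H$, then $f_j(S_t)>V_j(O^*)-47H$ by (1). In that case $y_{jt}\le(\bar s_j/\Delta)e^{49H-V_j(O^*)}$. Hence, always,
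$$\sum_{i\in O_t}P_t(i)\ge8HY_t-8H\sum_j\frac{\bar s_j}\Delta\,e^{49H-V_j(O^*)} .$$

The candidates in the last $n/2$ positions form a $1/8$-sample. Lemma 1 gives $\mathbb Ee^{49H-V_j(O^*)}\le e^{49H-L_0/16}\le1$. Summing over the $n/2$ steps,
$$\mathbb E\Pi\ge\frac{8H}n\sum_{t\le n/2}\mathbb EY_t-0.504\,c(O).$$
Together with (3), this yields $\mathbb E\Pi\le0.504\,c(O)+2c(O)/(1000H)\le0.51\,c(O)$. ∎

Next we account for the influence of a bid on the audit.

**Lemma 7.** Let $u_i$ be the largest deviation bid at which $i$ is selected in Phase 2, or zero if there is none. Then $\mathbb E\sum_iu_i\le0.52\,c(O)$.

*Proof.* Only candidates matter. By Lemma 3(c), a deviation of candidate $i$ leaves every $s_j$ and $W'_j$ unchanged, and it lowers $Z_j$ by at most $z_{ij}\le1$. So every service that is active at the deviation is sound at $c$.

Call $i$ *pivotal for $j$* if $Z_j-z_{ij}\le\tau_j<Z_j$. This event depends only on $A$ and $\tau_j$. It implies $13H<Z_j\le13H+2$, and
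$$\Pr[i\text{ is pivotal for }j\mid A]\le z_{ij}\,\mathbf 1[13H<Z_j\le13H+2]. \tag{4}$$

Suppose $i$ is pivotal for no service. Then no deviation changes the active services, so none changes the price offered to $i$. If $u_i>0$, user $i$ also accepts this price at $c$, and $u_i$ is at most the price. These users contribute at most $\Pi$ in total.

Now suppose $i$ is pivotal for some service. By (2) and Lemma 5,
$$u_i\le e^{2H}\Big(2c_i+\frac1\Delta\sum_{k\in\Gamma_i}\bar s_kz'_{ik}\Big). \tag{5}$$
We bound the two terms separately.

If $i$ is pivotal for $j$, then $j$ is sound and $z_{ij}>0$. So $c_i\le s_j\le\bar s_j$ by Lemmas 3(a) and 5. By (4) and (1), the expected number of users pivotal for $j$ is at most $14He^{-3H}$. The first terms of (5) therefore have expected sum at most
$$2e^{2H}\cdot14He^{-3H}\sum_j\bar s_j\le0.028\,\Delta e^{-H}c(O).$$

A fixed user is pivotal for some service with probability at most $\Delta e^{-3H}$. This event is independent of the numbers $z'_{ik}$, which depend only on $A'$. The second terms therefore have expected sum at most
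$$e^{-H}\sum_k\bar s_k\,\mathbb EZ'_k\le0.031\,\Delta e^{-H}c(O).$$
Since $\Delta e^{-H}\le e^{-6}$, Lemma 6 completes the proof. ∎

**Lemma 8.** Let $v_i$ be the largest deviation bid at which $i$ is selected in Phase 3, or zero if there is none. Then $\mathbb E\sum_iv_i\le8\,c(O)$.

*Proof.* Fix $j$. Let $T^*$ be a cheapest set with $V_j(T^*)\ge H$, and put $a_j=c(T^*)$. Then $a_j\le C_j$. We first show that
$$\sum_i\ \sum_{b\in G,\ b\ge c_i}b\cdot\mathbf 1[i\in M_j(b,c_{-i})]\le8a_j. \tag{6}$$

Suppose a pass at rate $\theta$ fails at a deviation of $i$. Every user $l\in T^*-i$ has marginal value at most $c_l/\theta$ with respect to the final set. Thus $H-1<R+a_j/\theta$, which gives $\theta<\theta_0:=a_j/(R+1)$. So the rate chosen at any deviation is below $2\theta_0$, and the grid rates below $2\theta_0$ sum to at most $4\theta_0$.

At a fixed rate, the price offered to $i$ does not depend on its bid. If $i$ accepts it at a deviation, then $i$ also accepts it at $c$. The prices accepted at $c$ sum to at most $\theta(R+1)$. Finally, the grid bids up to a given price sum to at most twice that price. The left side of (6) is therefore at most $2\cdot4\theta_0(R+1)=8a_j$.

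If $a_j\le C_j/\Delta$, then (6) shows that service $j$ contributes at most $8C_j/\Delta$ to $\sum_iv_i$.

Assume instead that $a_j>C_j/\Delta$. We claim that at each fixed deviation, of any user $i$, service $j$ needs repair with probability at most $1/\Delta$. In the next two paragraphs all random quantities refer to that deviation.

Suppose $j$ is active and the final set $S$ of Phase 2 has $V_j(S)<R$. An active service has $s_j<\infty$ by Lemma 3(b), so $V_j(W_j)\ge H$. Bids are at least $c$, so Lemma 3(a) gives
$$s_j\ge\frac{a_j}{H+1}\ge\frac{C_j}{2H\Delta}.$$
Let $X$ be the set of candidates in positions $n/4+1,\dots,n/2$. At these positions $\omega_te^{-R}\ge4\Delta$, and $f_j$ stays below $R$. By (2), each $l\in X$ is offered at least $(C_j/H)\,V_j(l\mid S\cup W'_j)$. The users of $(O-i)\cap X$ who declined thus have total marginal value at most $H$. Consequently
$$V_j\big((O-i)\cap X\big)\le R+31H+H\le33H.$$

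The set $X$ is a $1/16$-sample. By Lemma 1 and Markov's inequality, this event has probability at most $e^{33H-(L_0-1)/32}\le e^{-H}$. Service $j$ is inactive with probability at most $e^{-3H}$. The two probabilities sum to at most $1/\Delta$, which proves the claim.

The sets $M_j$ do not depend on the coins. So (6) bounds the expected contribution of $j$ by $8a_j/\Delta\le8C_j/\Delta$ in this case too. Summing over $j$ proves the lemma. ∎

**Lemma 9.** The prices $p_i$ are finite. SAM runs in time polynomial in $n$, $m$ and $\log(\max_ib_i/\min_ib_i)$.

*Proof.* At a deviation of a candidate, every active service is sound at $c$. By (2) and Lemma 5, its Phase 2 price is at most $e^{2H}c(\mathcal U)$. A Phase 3 price is below $2\theta_0\le c(\mathcal U)$. So it suffices to test the grid bids between $c_i$ and $e^{2H}c(\mathcal U)$. Their number is polynomial because $H\le n$. In each test, the rates to be tried lie between the least bid and $c(\mathcal U)$. ∎

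The total payment is at most $\sum_i(u_i+v_i)$, whose expectation is at most $9c(O)$. Rounding the costs loses a factor of 2. Lemma 2 now gives our main result.

**Theorem 1.** For monotone submodular services with $V_j(\mathcal U)\ge L_0=1100(2R+2\ln\Delta+4)$, SAM is universally truthful, individually rational, service feasible and computationally efficient. For every attainable $L\ge L_0$, its expected payment is at most
$$432\,\frac{L_0}{L}\,\mathrm{OPT}_L .$$
In particular, its frugality ratio is $O(1+(\log\Delta)/R)$.

### 4.2 A Deterministic Mechanism for Every Level

We now allow any integer $d=L-R\ge1$ and drop the limit on running time. The mechanism chooses a team together with an ordered reserve list for each service. Reserves are never hired, but their bids enter the objective. This makes the platform hire extra users where replacements are expensive, which lowers threshold payments.

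Put $\beta=4(L/d)\Delta^{1/d}$, and define
$$w_t=0\quad(t\le0),\qquad w_{t+1}=\frac\beta L\Big(t\,w_t+\frac1\Delta\Big)\quad(t\ge0).$$
By induction, the sequence is nondecreasing. Let $\psi$ be the convex function that vanishes on $(-\infty,1]$ and has slope $w_t$ on $[t,t+1]$. Then
$$\psi(d+1)\ge w_d\ge(d-1)!\,(4/d)^d\ge4.$$
The last inequality holds because that expression equals 4 at $d=1$ and is nondecreasing in $d$.

Let $D(y)=\psi(y+1)-\psi(y)$, which interpolates the numbers $w_t$ linearly. For integers $t\ge0$ we have $Lw_{t+1}=\beta(tw_t+1/\Delta)$ and $Lw_t\le\beta(tw_{t-1}+1/\Delta)$. Interpolating between these gives
$$L\,D(y)\le\beta\big(y\,D(y-1)+1/\Delta\big)\qquad(y\ge0). \tag{7}$$

> **Algorithm 4: RPM (reserve-planning mechanism)**
>
> *Phase 1: pruning.* Choose a set $O$ of least total bid with $V_j(O)\ge L$ for all $j$.
>
> *Phase 2: winner selection.* A *plan* consists of a set $S\subseteq O$ and, for each $j$, an ordering of $(O\cap\mathcal U_j)\setminus S$. For a user $l$ in the $j$-th ordering, let $S_{jl}$ consist of $S$ and the users before $l$. Put $y_{jl}=L-V_j(S_{jl})$. Choose a plan minimizing
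> $$F=b(S)+\sum_j\sum_lb_l\,\psi(y_{jl}).$$
>
> *Phase 3: payment.* Hire $S$ and pay threshold bids.
>
> Ties in both minimizations are broken by fixed orders.

**Lemma 10.** RPM is truthful and individually rational, and it ensures $V_j(S)>R-1$ for all $j$. All winning bids of a user lead to the same set $O$ and the same plan.

*Proof.* The objective $F$ is linear in the bids. Moving a user from the reserve lists into $S$ sets its coefficient to 1 and raises no other coefficient. So in an optimal plan every coefficient is at most 1.

If $V_j(S)\le R-1$, the first user in the $j$-th list has coefficient at least $\psi(d+1)>1$. This is impossible.

Suppose a winner lowers its bid. Phase 1 returns the same set $O$. By the usual exchange argument, the user's coefficient in the chosen plan cannot decrease, so it remains 1. The old and new plans are then tied at both bids, and the tie-breaking rule makes them equal. The selection rule is thus monotone. ∎

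**Lemma 11.** RPM pays at most $2\beta\,\mathrm{OPT}_L$.

*Proof.* Take $i\in S$. Remove it from $S$ and append it to the end of each of its lists. Its coefficient becomes zero, because $V_j(O-i)\ge L-1$. At every winning bid of $i$, the chosen plan is at least as good as this one. Hence, by convexity,
$$p_i\le\sum_{j,l}c_l\big(\psi(y_{jl}+\eta_{ijl})-\psi(y_{jl})\big)\le\sum_{j,l}c_l\,\eta_{ijl}\,D(y_{jl}),$$
where $\eta_{ijl}=V_j(i\mid S_{jl}-i)\le1$.

Terms with $y_{jl}\le0$ vanish. For the others, $\sum_{i\in S}\eta_{ijl}\le V_j(S_{jl})\le L$. By (7),
$$\sum_{i\in S}p_i\le\beta\sum_{j,l:\,y_{jl}>0}c_l\,y_{jl}D(y_{jl}-1)+\frac\beta\Delta\sum_jc(O\cap\mathcal U_j). \tag{8}$$

Now take $i\in O\setminus S$. Moving it into $S$ does not improve the plan. By convexity again,
$$c_i\ge\sum_{j,l}c_l\big(\psi(y_{jl})-\psi(y_{jl}-V_j(i\mid S_{jl}))\big)\ge\sum_{j,l}c_l\,V_j(i\mid S_{jl})\,D(y_{jl}-1).$$
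Sum this over $i\in O\setminus S$, and use $\sum_iV_j(i\mid S_{jl})\ge y_{jl}$. It follows that the first term of (8) is at most $\beta c(O)$. The second term is also at most $\beta c(O)$. ∎

**Theorem 2.** Let $L>R$ be integers. For integer-valued monotone submodular services, a deterministic, truthful, individually rational and service feasible mechanism pays $O(B(\Delta,R,L))\cdot\mathrm{OPT}_L$. For real-valued services and $L\ge R+2$, the same holds with $B(\Delta,R+1,L)$.

*Proof.* Note that $B\ge(R+\ln\Delta)/d$. Let $d'=R+\lceil\ln\Delta\rceil$.

If $d\le d'$, then $B\ge1/2$. Lemma 11 gives overpayment $8(B+1)\le24B$.

If $d>d'$, run RPM at level $L'=R+d'$. It pays at most $16e\,\mathrm{OPT}_{L'}$. By Lemma 2 this is $O(L'/L)\,\mathrm{OPT}_L$, and $L'/L\le3B$.

For integer values, $V_j(S)>R-1$ means $V_j(S)\ge R$. For real values, run the mechanism with $R+1$ in place of $R$. ∎

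## 5 Online Mechanism under the Service Constraints

In the secretary model, users arrive in uniformly random order and must be hired or dismissed on arrival. The platform knows $n$ and $m$, and it may query only users who have arrived. Arrival times are not strategic. We insert dummy users at random positions so that 4 divides $n$.

Fix a failure probability $\delta\in(0,1)$, and put $h=R+\ln(m/\delta)+2$. Define
$$\Phi(S)=\sum_je^{-V_j(S)},\qquad \Lambda(S)=\ln\frac m{\Phi(S)},\qquad r_i(S)=1-\frac{\Phi(S+i)}{\Phi(S)} .$$
Adding $i$ raises $\Lambda$ by at least $r_i(S)$ and at most 1. Also, $V_j(S)\ge\Lambda(S)-\ln m$ for all $j$.

> **Algorithm 5: OPM (online potential mechanism)**
>
> 1. Observe the first $n/2$ users and hire none of them.
> 2. Among them, build a set $T$ greedily by least ratio $b_i/r_i(T)$ until $\Lambda(T)\ge97h$. Put $C=b(T)$. If this is impossible, stop.
> 3. Start with $S=\emptyset$. While $\Lambda(S)<R+\ln m$, offer each arriving user the price $(C/h)\,r_i(S)$, and hire it if it accepts.

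**Lemma 12.** If $V_j(T)\ge\ell$ for all $j$, then $\sum_{i\in T}r_i(S)\ge(\ell-\Lambda(S))/2$.

*Proof.* Let $\pi_j=e^{-V_j(S)}/\Phi(S)$. The sum is at least $\frac12\sum_j\pi_j(\ell-V_j(S))$. The entropy of $\pi$ is at most $\ln m$, so $\sum_j\pi_jV_j(S)\le\Lambda(S)$. ∎

**Theorem 3.** OPM is truthful, individually rational and computationally efficient. If $L\ge1200h$ is attainable, then with probability at least $1-\delta$ it meets every requirement and pays at most $\mathrm{OPT}_L$.

*Proof.* No offer depends on the bid of its recipient, which gives the incentive properties. Efficiency is clear. The total payment is at most $(C/h)(R+\ln m+1)\le C$.

Let $O$ attain $\mathrm{OPT}_L$. By Lemma 1, except with probability $me^{-h}$, its members in the first half give every service value at least $293h$. Lemma 12 then shows that each greedy ratio is at most $c(O)/(98h)$. The chosen values $r_i$ sum to at most $97h+1$. So Step 2 succeeds with $C\le c(O)$.

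Let $O'$ attain $\mathrm{OPT}_{96h}$. Whenever Step 2 succeeds, $T$ gives every service value at least $96h$, so $C\ge c(O')$. By Lemma 1, except with probability $me^{-h}$, the members of $O'$ in the last quarter give every service value at least $11h$.

Call a step of the second half *live* if three conditions hold:

- Step 2 succeeded;
- $\Lambda(S)<R+\ln m$;
- the members of $O'$ still to arrive give every service value at least $11h$.

At a live step, Lemma 12 shows that the expected relative decrease of $\Phi$ is at least
$$\frac1n\sum_{i\in O'\text{ still to arrive}}\Big(r_i(S)-\frac{hc_i}C\Big)\ge\frac{5h-h}n .$$
After $n/4$ steps, therefore, $\mathbb E[\Phi\cdot\mathbf 1_{\text{live}}]\le me^{-h}$. A live state has $\Phi>e^{-R}$, so it has probability at most $me^{R-h}$.

Outside the three exceptional events, $\Lambda(S)\ge R+\ln m$ and every requirement is met. Their total probability is at most $3me^{R-h}<\delta$. ∎

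## 6 Lower Bounds

All instances in this section have $V_j(S)=|S\cap\mathcal U_j|$.

### 6.1 Offline Scenario

**Theorem 4.** There is an absolute constant $\kappa>0$ such that the following holds for all $\Delta\ge1$ and all integers $L>R\ge1$. Every service feasible mechanism that is truthful and individually rational in expectation has overpayment at least $\kappa B(\Delta,R,L)$.

*Proof.* **Case 1: $B+1\ge8e$.** Take $t=1+\max\{d,\lfloor d\Delta^{1/d}/e\rfloor\}$ blocks, each with $\lfloor L/(d+1)\rfloor$ users. Create one service for each choice of $d+1$ blocks. Pad it with private users so that it has exactly $L$ users.

A block belongs to $\binom{t-1}d\le\Delta$ services. The number $N$ of block users satisfies
$$N\ge\frac{d\Delta^{1/d}}e\cdot\frac L{4d}=\frac{d(B+1)}{4e}\ge2d .$$
Any $d+1$ block users lie in a common service. So a feasible set omits at most $d$ block users.

Give each block user cost 1 independently with probability $p=2d/N$. All other costs equal a small $\eta>0$. Let $x_i$ be the probability that block user $i$ is hired when it bids 1, averaged over the other costs. Feasibility gives $p\sum_ix_i\ge pN-d$, so $\sum_ix_i\ge N/2$.

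At cost 1, user $i$ receives at least $x_i$ in expectation, by individual rationality. At cost $\eta$ it receives at least $(1-\eta)x_i$, since it could bid 1. The expected total payment is thus at least $(1-\eta)N/2$. On the other hand, $\mathbb E\,\mathrm{OPT}_L\le2d+\eta n$. Letting $\eta\to0$ gives overpayment at least
$$\frac N{4d}\ge\frac{B+1}{16e}.$$

**Case 2: $B+1<8e$.** Here $L/d\le8e$ and $\ln\Delta\le3.1L$. Moreover,
$$B\le(B+1)\ln(B+1)\le(8e)^2\,\frac{R+\ln\Delta}L .$$
One service with $L$ users of cost 1 forces overpayment $R/L$. This suffices when $\Delta<4$.

For $\Delta\ge4$, let $k=\min\{L,\lfloor\log_4\Delta\rfloor\}$, so that $k\ge(\ln\Delta)/3.1$. Take $2k$ blocks of $\lceil L/k\rceil$ users, all of cost 1. Create one service for each choice of $k$ blocks. There are at most $4^k\le\Delta$ services, and $\mathrm{OPT}_L\le4L$. A feasible set meets more than $k$ blocks. The overpayment is therefore at least $k/(4L)=\Omega((\ln\Delta)/L)$. ∎

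Overpayment at most 1 forces $\Delta^{1/d}\le1+1/\kappa$, and hence $d=\Omega(\log\Delta)$. With Theorem 1, this gives the following.

**Corollary.** For monotone submodular services, the optimal offline frugality ratio is $\Theta(1+(\log\Delta)/R)$, with or without the requirement of polynomial time.

### 6.2 Online Scenario

**Theorem 5.** Let $L\ge R$ be an integer, and suppose $1\le\beta\le m/(500L\cdot16^L)$. For every online algorithm, even one that sees the true costs, there is an instance with $\Delta=1$ on which the following event has probability at most $1/4$: the algorithm meets every requirement at a cost of at most $\beta\,\mathrm{OPT}_L$.

*Proof.* Let $\rho=1/\binom{2L}L\ge4^{-L}$. Each service has $2L$ private users, of whom $L$ are *regular* and cost 1. Independently, each service is *expensive* with probability $p=12/(\rho m)$. Its other $L$ users all cost $m$ if it is expensive, and all cost $1/m$ otherwise.

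By Markov's inequality, with probability at least $0.9$ there are at most $120/\rho$ expensive services. In that case
$$\beta\,\mathrm{OPT}_L\le121\beta L/\rho\le\rho m/4.$$

Call a service *blind* if all its regular users arrive before its other users. Services are blind independently with probability $\rho$. Since $\rho m\ge500$, with probability at least $0.9$ at least $\rho m/2$ services are blind.

On these two events, a successful algorithm hires no user of cost $m$ and at most $\rho m/4$ regular users. So it dismisses all regular users of at least $\rho m/4$ blind services, and none of these services is expensive.

Reveal the arrival order in advance. When the last regular user of a blind service is dismissed, the type of that service is independent of the history and of the other types. The first $\lceil\rho m/4\rceil$ such services are all inexpensive with probability at most $(1-p)^{\rho m/4}\le e^{-3}$.

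The success probability is thus at most $0.1+0.1+e^{-3}<1/4$ on average over the instances. The same bound holds for some fixed instance. ∎

Theorems 3 and 5 show that, with success probability $3/4$, the optimal online frugality ratio is $\Theta(1+(\log m)/R)$. For $\Delta=1$, the offline ratio is constant however many services there are.

## 7 Conclusions

We have determined, up to constant factors, the frugality ratio of truthful crowd sensing under many monotone submodular service constraints. Offline it depends on the number of services that one user can affect, and it is achievable in polynomial time. Online it depends on the total number of services. For integer-valued services we have also determined the order of the optimal overpayment at every benchmark level.

Our constants are large, and we have not optimized them. The polynomial-time offline mechanism is randomized, bounds the payment only in expectation, and needs $L\ge L_0$. Whether Theorem 2 can be matched in polynomial time remains open. For real-valued services, our bounds at small $d$ differ by one unit of $d$.

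## Appendix

**Proof of Lemma 1.** Let $a_i\in[0,1]$ for $i\in T$. Expanding the product and applying the definition of a $p$-sample gives
$$\mathbb E\prod_{i\in T}\big(1-a_i+a_i\mathbf 1[i\notin X]\big)\le\prod_{i\in T}(1-pa_i).$$
Taking every $a_i=p'$ proves the second assertion.

For the first, order $T$ and let $\eta_i$ be the successive marginal values, which sum to $V_j(T)$. By submodularity, $V_j(T\cap X)\ge\sum_{i\in T\cap X}\eta_i$. Apply the displayed inequality with $a_i=1-e^{-\eta_i}\ge\eta_i/2$. ∎

**Proof of Lemma 2.** Put $p=8L'/L$. We may assume $p<1/3$, since otherwise the claim is trivial. Let $O$ attain $\mathrm{OPT}_L$, and let $X$ contain each member of $O$ independently with probability $p$. By Lemma 1,
$$\Pr[V_j(X)<L']\le e^{L'-pL/2}=e^{-3L'}\le\min\{1/\Delta,\,1/2\}.$$

Conditioned on $V_j(X)\ge L'$, the expected cost of $X\cap\mathcal U_j$ is at most $2p\,c(O\cap\mathcal U_j)$. So some fixed set $T_j$ of at most that cost has $V_j(T_j)\ge L'$. Add $T_j$ to $X$ whenever $V_j(X)<L'$. The resulting set reaches level $L'$ for every service, and its expected cost is at most
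$$p\,c(O)+\frac{2p}\Delta\sum_jc(O\cap\mathcal U_j)\le3p\,c(O).\qquad∎$$
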